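\documentclass[wcp]{jmlr}

\usepackage{booktabs}
\usepackage{enumitem}

\newcommand{\bits}{\{0,1\}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\nextact}{\mathrm{next}}
\newcommand{\sepcmd}{\mathtt{sep}}

\title[Tools That Fail Silently]{Can Tools That Fail Silently Add Expressive Power to Finite-Precision Recurrent Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
A finite-precision recurrent model becomes Turing complete when it can
call a reliable tape. We ask what remains when calls fail silently. In
our setting, a finite-state controller reads its input once and talks
to a tool through finite command and observation alphabets. The tool
learns about the input only through these calls. Each call
independently fails with a fixed probability, which leaves the tool
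unchanged and returns a made-up reply. First, if every reply can be made
up, then \emph{no tool adds expressive power}, however small the failure
rate and even if the tool is infinite-state and uncomputable: a language
decided with bounded error on all inputs is regular. Second, this
condition is exact. Given at least two commands and two observations, a
single command--reply pair that failures cannot produce lets a suitable
tool restore Turing completeness with zero error. Third, we bound the
memory needed when every reply can be made up. On inputs of length at
most $n$, every nonregular language needs $\Omega(\log\log\log n)$
recurrent bits for infinitely many $n$. With seven commands and a
controller and tool that depend on $n$, an explicit nonregular language
attains this order. String equality needs $\log\log n-O(1)$ bits with
any tool, and $\log\log n+O(1)$ bits suffice with a tape whose failure
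rate is below $1/2$.
\end{abstract}

\begin{keywords}
expressivity; tool use; silent failures; recurrent models; state-space
models; probabilistic automata; regular languages; space lower bounds
\end{keywords}

\section{Introduction}\label{sec:intro}

A recurrent model with finitely many bits of state is a finite
automaton, but with an external tape it can simulate any Turing machine
\citep{malach2025,zubic2026}. \citet{zubic2026} contrast the tape with
finite-state tools, which the model can absorb into its own state. The
extra power thus comes from the unbounded memory of the tool. Their
results assume that every call works, and they leave noisy interaction
open. Real calls sometimes fail, and some failures come with no error
message \citep{kraishan2026,sethi2026}. This leads to the following
question:
\begin{center}
\emph{If each call has a small chance of failing unnoticed, can any tool
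still make\\ a fixed finite-precision model more expressive?}
\end{center}

One might expect a positive answer. Circuits and Turing machines can be
protected against a small constant rate of independent faults
\citep{vonneumann1956,capuni2021}. Moreover, a tool may keep a perfect
record of everything it receives, run any decoder on that record, and
ask for retransmissions. We show that none of this helps a model that
must be reliable on every input. What matters is whether some reply
proves that a call took place.

\paragraph{Our model.}
We use the finite-state controller of \citet{zubic2026}, and also let it
flip coins and call the tool while it reads
(Section~\ref{sec:model}). The input is read once and reaches the tool
only through calls. The tool is arbitrary apart from its finite
interface. With probability $F(d,r)$, independently of the past, a call
with command $d$ is not executed and the controller observes $r$. The
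controller must halt with the right answer on every input with
probability at least $1/2+\gamma$, for some fixed $\gamma>0$.

\paragraph{Contributions.}
We prove the following in this model (Table~\ref{tab:summary}).
\begin{enumerate}[leftmargin=2em]
\item \textbf{Silent failures remove the power of every tool.}
If failures can produce every reply that the tool can give, then each
total function computed with bounded error is computed by a
deterministic controller with no tool (Theorem~\ref{thm:collapse}). For
languages, we bound the size of the resulting automaton independently of
the tool.
\item \textbf{One unforgeable reply restores Turing completeness.}
With at least two commands and two observations, some tool increases
expressivity if and only if $F$ has a zero entry. In that case a single
computable tool gives all partial computable functions with zero error
(Theorem~\ref{thm:dichotomy}). The sizes of the positive entries play no
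role.
\item \textbf{A memory gap at $\log\log\log n$.}
Let all entries of $F$ be positive, and let the controller and the tool
depend on a bound $n$ on the input length. Then $o(\log\log\log n)$
recurrent bits still give only regular languages. For interfaces with at
least seven commands and two observations, $O(\log\log\log n)$ bits give
a nonregular one (Theorem~\ref{thm:gap}).
\item \textbf{The cost of equality.}
With a reliable tape, one fixed controller solves the equality problem
$\mathrm{EQ}_n$ for all $n$. If every reply can be forged, it needs
$\log\log n-O(1)$ bits whatever the tool. A tape with failure rate below
$1/2$ matches this up to an additive constant
(Theorem~\ref{thm:eq}).
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:model} fixes the model. The central argument is in
Section~\ref{sec:collapse}. There we show that few short deletions from
an input can change the answer, so that the answer on a long word is a
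majority vote of answers on shorter words.
Section~\ref{sec:dichotomy} proves the converse, and
Sections~\ref{sec:gap} and~\ref{sec:eq} give the memory bounds. One
construction is deferred to Appendix~\ref{app:counting}.

\begin{table}[htbp]
\centering
\caption{Expressive power under silent failures. The first row is due to
\citet{zubic2026}. Bounds involving $n$ allow the controller and the
tool to depend on $n$. The interface has at least two commands and two
observations.}\label{tab:summary}
\resizebox{\textwidth}{!}{%
\begin{tabular}{@{}lllll@{}}
\toprule
Failures & Tool & Recurrent bits & Power & Where \\
\midrule
none & tape & $O(1)$ & Turing complete & --- \\
every reply forgeable & any & $O(1)$ & regular & Sec.~\ref{sec:collapse} \\
one reply unforgeable & tape with a protocol & $O(1)$ & Turing complete & Sec.~\ref{sec:dichotomy} \\
every reply forgeable & any & $o(\log\log\log n)$ & regular & Sec.~\ref{sec:gap} \\
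every reply forgeable & explicit, 7 commands & $O(\log\log\log n)$ & a nonregular language & App.~\ref{app:counting} \\
every reply forgeable & any & $\geq\log\log n-O(1)$ & needed for $\mathrm{EQ}_n$ & Sec.~\ref{sec:eq} \\
rate below $1/2$ & tape & $\log\log n+O(1)$ & all of polynomial time & Sec.~\ref{sec:eq} \\
\bottomrule
\end{tabular}}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Tool use by bounded-memory models.}
\citet{malach2025} show that interactive access to a memory tool lets
state-space models simulate Turing machines and generalize in length.
The closest work to ours is \citet{zubic2026}, from which we take the
controller, the tape, the memory measure and the problem
$\mathrm{EQ}_n$. They remove a tool by storing its finite memory in the
controller. Theorem~\ref{thm:collapse} reaches the same conclusion with
no assumption on that memory. In experiments, language-model agents
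behave very differently according to whether a failure is signalled
\citep{sethi2026}. Theorem~\ref{thm:dichotomy} draws a related line at
the level of expressivity.

\paragraph{Noise and regularity.}
Probabilistic finite automata with bounded error recognize only regular
languages \citep{rabin1963}. This extends to analog systems whose state
is blurred by noise \citep{maass1998,benhur2004}. Those proofs rest on
compactness of the set of state distributions, which fails here because
the memory of the tool is unbounded and is never disturbed. Lossy
channel systems \citep{abdulla1996,abdulla2003} concern queues that lose
stored messages, and are studied through well-quasi-orders. Our proof
uses a Ramsey bound of \citet{jecker2021} and borrows two ideas. One is
to prove regularity by showing that every quotient of a language is
determined by its short words, as in the block pumping theorem of
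\citet{ehrenfeucht1981}. The other is to recover a function of low
sensitivity by majority votes over neighbors \citep{gopalan2016}.

\paragraph{Reliable computation and small space.}
\citet{capuni2021} construct a universal Turing machine that tolerates a
constant fault rate. It receives its input in a code that depends on the
input length, and its answer is read off the tape after enough time has
passed. Our controller receives raw input and must halt by itself, so
the results are consistent. Small-memory interactive coding allows
memory that grows with the protocol length \citep{fathollahi2024}.
Theorem~\ref{thm:gap} is an analogue of the classical $\log\log n$ space
gap of \citet{stearns1965}. Our constructions use their counting
sequence, random primes \citep{freivalds1977}, and the alternating-bit
protocol \citep{bartlett1969}.

\section{A controller model with silent failures}\label{sec:model}

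Fix finite alphabets $A$ of input letters, $D$ of commands and $R$ of
observations, and an endmarker $\dashv$. Logarithms are to base $2$. We
identify a language $L$ with its indicator function.

\begin{definition}[Controller]\label{def:controller}
A controller has a finite state set $S$, divided into reading states and
generation states. It starts in a fixed reading state. Each state has
one of the following actions:
\begin{itemize}[leftmargin=2em]
\item $\nextact$, in reading states only, which obtains the next symbol
of $x\dashv$;
\item $\mathrm{cmd}(d)$ with $d\in D$, which obtains an observation in
$R$;
\item $\mathrm{coin}$, which obtains a fair random bit;
\item $\mathrm{out}(a)$ or $\mathrm{halt}$, in generation states only.
\end{itemize}
The next state is a function of the current state and of the value
obtained, if any. The controller enters the generation states exactly
when it obtains $\dashv$, and never leaves them.
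\end{definition}

\begin{definition}[Tool]\label{def:tool}
A tool consists of a countable memory set $M$, an initial memory that
does not depend on the input, and a probability distribution
$\mathrm{Step}(m,d)$ on $M\times R$ for each $m\in M$ and $d\in D$.
Executing $d$ in memory $m$ draws the new memory and the observation
from $\mathrm{Step}(m,d)$.
\end{definition}

The tool need not be computable, and its memory may be its entire
history. Several tools can be combined into one.

\begin{definition}[Silent failures]\label{def:failure}
A failure matrix is a map $F:D\times R\to[0,1]$ such that
$\varepsilon_d:=\sum_rF(d,r)<1$ for all $d$. Each call with command $d$
is resolved as follows, independently of the past.
\begin{itemize}[leftmargin=2em]
\item With probability $F(d,r)$ it \emph{fails} with observation $r$,
and the tool memory is unchanged.
\item With probability $1-\varepsilon_d$ it is executed, and the
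controller receives the tool's observation.
\end{itemize}
The controller sees only the observation. A tool is \emph{forgeable}
under $F$ if $F(d,r)>0$ whenever the tool, in some memory, answers $r$
to $d$ with positive probability.
\end{definition}

If all entries of $F$ are positive, every tool is forgeable. A
\emph{system} consists of a controller, a tool and a failure matrix. It
\emph{computes $f$ with advantage $\gamma$} on a set of inputs if, on
each input $x$ of that set, it halts with output $f(x)$ with probability
at least $1/2+\gamma$. It \emph{decides} $L$ if it computes the
indicator of $L$.

\paragraph{Example (a faulty tape).}
The tape has cells $0,1,2,\dots$ and one head, which starts on cell $1$.
Cell $0$ holds a permanent endmarker, and the other cells start blank.
A read returns the scanned symbol. A write or a one-cell move returns
$\mathtt{ok}$. Suppose that each call is dropped with probability
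$10^{-9}$, that a dropped write or move still returns $\mathtt{ok}$, and
that a dropped read returns a uniformly random symbol. Then the tape is
forgeable.

\begin{remark}\label{rem:init}
\citet{zubic2026} place the input on the tape in advance. We cannot
grant this to an arbitrary tool, which could then simply announce the
answer. We allow calls during reading instead, so that without failures
the controller can load the tape itself. Remark~\ref{rem:preloaded}
treats their original convention.
\end{remark}

\paragraph{Resource accounting.}
The recurrent memory of a controller is $\lceil\log|S|\rceil$ bits. Lower
bounds on it apply to every finite-precision recurrent architecture. Our
upper bounds concern this same measure, and not the hidden dimension of
a particular architecture. We do not charge for tool memory,
description size or the number of calls.

\section{Forgeable tools do not increase expressivity}\label{sec:collapse}

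\begin{theorem}[Collapse]\label{thm:collapse}
Suppose that a system with a forgeable tool computes a total function
$f$ on $A^\ast$ with advantage $\gamma>0$. Then $f$ takes finitely many
values, and the preimage of each value is regular. Hence a deterministic
controller with no tool computes $f$.

If $f$ is the indicator of a language, that language has a deterministic
automaton with at most $2^{(|A|+1)^\ell}$ states. Here
$\ell\leq2^{2^{c|S|^4}}$, and $c$ depends only on $F$ and $\gamma$.
\end{theorem}

The theorem does not say that the tool forgets. If the controller makes
one call per letter and the tool counts executed calls, the tool learns
the input length $n$ up to an error of order $\sqrt n$. It therefore
holds an unbounded amount of information. We must show that no such
information helps to solve a problem on \emph{all} inputs.

\subsection{Silent loops}

Fix a system with a forgeable tool, and put $s=|S|$. Let $\mathcal G$ be
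the transition graph of the controller, where a state with action
$\mathrm{cmd}(d)$ keeps its edge for observation $r$ only if $F(d,r)>0$.
Let $\kappa$ be the minimum of $1/2$ and the positive entries of $F$. We
use two facts.
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item Almost surely, a run uses only edges of $\mathcal G$. This is
where forgeability enters.
\item Consider a path of $t$ edges in $\mathcal G$ that starts at the
current state and agrees with the unread input. Whatever the past, the
run follows it with no executed call with probability at least
$\kappa^t$.
\end{enumerate}

A run \emph{reaches boundary $t$} when it has read $t$ letters and is in
a $\nextact$ state. A run may fail to reach a boundary by looping
forever, in which case it produces no output.

For $a\in A$, let $\varphi(a)\subseteq S\times S$ consist of the pairs
$(q,q')$ of $\nextact$ states joined by a path in $\mathcal G$ that
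starts by reading $a$ and has no $\nextact$ state in its interior. A
shortest such path has at most $s$ edges. Extend $\varphi$ to nonempty
words by composition of relations. Suppose that $(q,q)\in\varphi(z)$,
and that the controller is in $q$ and about to read $z$. By (S2), with
probability at least $\kappa^{s|z|}$ it reads $z$ and returns to $q$
with no executed call. We call this a \emph{silent loop}. Afterwards the
whole system is exactly as it would be if $z$ had been absent.

To find many such loops we use the following Ramsey bound.

\begin{lemma}[Idempotent factors]\label{lem:ramsey}
Every sequence of $(k\,2^{4s^2})^{(s^2+s+2)/2}$ binary relations on an
$s$-element set contains $k$ consecutive nonempty factors whose products
all equal one relation $e$ with $e\circ e=e$.
\end{lemma}

This is Theorems~1 and~2 of \citet{jecker2021}. Set
\begin{equation}\label{eq:constants}
k=\Bigl\lceil\frac{4s}{\gamma}\Bigr\rceil,\qquad
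W=(k\,2^{4s^2})^{(s^2+s+2)/2},\qquad
H=\Bigl\lceil\frac{\kappa^{-sW}}{\gamma^2}\Bigr\rceil,\qquad
\ell=5HW.
\end{equation}
Then $\log W=O(s^4)$ and $\log\ell=O(sW)$, so $\ell\leq2^{2^{cs^4}}$
with $c$ depending only on $F$ and $\gamma$.

A \emph{window} is a word of length $W$. In every window, fix $k$
consecutive nonempty \emph{blocks} with the same idempotent image under
$\varphi$. If $w$ is a concatenation of windows, write $w^{ij}$ for $w$
with block $j$ of window $i$ deleted.

\subsection{Few deletions change the answer}

\begin{lemma}[Deletion lemma]\label{lem:deletion}
Suppose that the system decides $L$ with advantage $\gamma$ on inputs of
length at most $n$. Fix a word $x$ and a concatenation of windows $w$.
One can declare at least $3k/4$ blocks in each window of $w$ \emph{safe}
so that the following holds. For every $y$ with $|xwy|\leq n$, at most
$H$ windows $i$ contain a safe block $j$ with
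\[
L(x\,w^{ij}\,y)\neq L(x\,w\,y).
\]
\end{lemma}

\begin{proof}
\emph{Safe blocks.}
Consider the run on $X=xwy$. Let $e_i$ be the idempotent of window $i$.
Let $B_{ij}$ be the event that the run reaches the start of block
$(i,j)$ in a state $q$ with $(q,q)\notin e_i$. Its probability does not
depend on $y$. If the run has the same state $q$ at the starts of blocks
$j<j'$ of window $i$, then (S1) gives $(q,q)\in e_i^{\,j'-j}=e_i$. So
for each $i$, at most $s$ of the events $B_{ij}$ occur, and
$\sum_j\Pr(B_{ij})\leq s$. Declare $(i,j)$ safe if
$\Pr(B_{ij})\leq\gamma$. At most $s/\gamma\leq k/4$ blocks of a window
are unsafe.

\emph{Orthogonal variables.}
Fix $y$. Suppose that $h$ windows each contain a safe block whose
deletion changes the answer. Choose one such block in each, and call
them $z_1,\dots,z_h$ from left to right. Let $X_a$ be $X$ with the block
$z_a$ deleted.

Let $\mathcal F_a$ be the history of the run on $X$, including the tool
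memory, until it reaches the start of $z_a$. If it never does,
$\mathcal F_a$ is the whole run. Let $U_a$ be the event that it reaches
this boundary in a state $q$ with $(q,q)\in\varphi(z_a)$. Let
$E_a\subseteq U_a$ be the event that it then reads $z_a$ in a silent
loop. On $U_a$ we have
\[
p_a:=\Pr(E_a\mid\mathcal F_a)\geq p:=\kappa^{sW}.
\]
Define $\xi_a=\one_{E_a}/p_a-1$ on $U_a$, and $\xi_a=0$ elsewhere. Then
$\Ex[\xi_a\mid\mathcal F_a]=0$ and $\Ex[\xi_a^2]\leq1/p$. For $a<b$, the
variable $\xi_a$ is determined by $\mathcal F_b$, so
$\Ex[\xi_a\xi_b]=0$.

\emph{Each variable is correlated with the output.}
Let $Y$ indicate that the run on $X$ halts with output $1$. The runs on
$X$ and $X_a$ have the same law up to the boundary where $z_a$ starts.
Let $V_a$ be the conditional probability that the run on $X_a$ halts
with output $1$, given this common history. Since $L(X_a)\neq L(X)$,
\begin{equation}\label{eq:gap}
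\bigl|\Ex[V_a-Y]\bigr|\geq2\gamma.
\end{equation}
On $E_a$, the run on $X$ finishes $z_a$ with the controller state, tool
memory and unread input that the run on $X_a$ has at the end of the
common history. Neither has produced output. Hence
$\Ex[Y\one_{E_a}\mid\mathcal F_a]=p_aV_a$ on $U_a$, which gives
\[
\Ex[Y\xi_a]=\Ex\bigl[\one_{U_a}(V_a-Y)\bigr].
\]
If the boundary is never reached, then $V_a=Y=0$. The rest of the
complement of $U_a$ has probability at most $\gamma$, because $z_a$ is
safe. With \eqref{eq:gap}, this yields $|\Ex[Y\xi_a]|\geq\gamma$.

Let $\sigma_a$ be the sign of $\Ex[Y\xi_a]$. By Cauchy--Schwarz and
orthogonality,
\[
h\gamma\leq\Ex\Bigl[Y\sum_{a=1}^h\sigma_a\xi_a\Bigr]
\leq\Bigl(\sum_{a=1}^h\Ex[\xi_a^2]\Bigr)^{1/2}\leq\sqrt{h/p}.
\]
Thus $h\leq1/(p\gamma^2)\leq H$.
\end{proof}

\subsection{Majority rules force regularity}

\begin{definition}[Majority rule]
A majority rule of width $\ell$ assigns to each $w\in A^\ell$ a nonempty
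list $\Lambda(w)$ of at most $\ell$ words, each shorter than $\ell$.
Repetitions are allowed. A language $L$ \emph{obeys} the rule at $(x,w)$
if $L(xw')=L(xw)$ for more than half of the entries $w'$ of
$\Lambda(w)$.
\end{definition}

\begin{lemma}\label{lem:rule}
There is a majority rule of width $\ell=5HW$, depending only on the
controller, $F$ and $\gamma$, with the following property. If the system
decides $L$ with advantage $\gamma$ on inputs of length at most $n$,
then $L$ obeys the rule at every $(x,w)$ with $|xw|\leq n$.
\end{lemma}

\begin{proof}
A word $w\in A^\ell$ consists of $5H$ windows. Let $\Lambda(w)$ list the
$5Hk\leq\ell$ words $w^{ij}$. Apply Lemma~\ref{lem:deletion} with $y$
empty. At most a quarter of the entries come from unsafe blocks. The
safe entries that change the answer lie in at most $H$ windows, so they
form at most a fifth of the list. Finally, $1/4+1/5<1/2$.
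\end{proof}

\begin{lemma}\label{lem:regular}
If $L$ obeys a majority rule of width $\ell$ everywhere, then $L$ has a
deterministic automaton with at most $2^{(|A|+1)^\ell}$ states.
\end{lemma}

\begin{proof}
Suppose that $L(uv)=L(u'v)$ for all $v$ shorter than $\ell$. We show by
induction on $|v|$ that this holds for all $v$. If $|v|\geq\ell$, write
$v=v_0w$ with $|w|=\ell$. Then $L(uv)$ is the majority of the values
$L(uv_0w')$ over $w'\in\Lambda(w)$, and likewise for $u'$. The two lists
of values agree by induction.

So the Myhill--Nerode class of $u$ is determined by the values $L(uv)$
with $|v|<\ell$. There are at most $(|A|+1)^\ell$ such words $v$.
\end{proof}

\begin{proof}\textbf{of Theorem~\ref{thm:collapse}.}
For languages, apply Lemma~\ref{lem:rule} for every $n$ and then
Lemma~\ref{lem:regular}.

Now let $f$ be any total function. By (S1), a run that halts visits only
states from which $\mathcal G$ has a path to a halting state. From such
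a generation state, (S2) shows that the run halts within $s$ steps with
probability at least $\kappa^s$. Therefore, on every input,
\begin{equation}\label{eq:halting}
\Pr(\text{the run halts, after more than $ts$ generation steps})
\leq(1-\kappa^s)^t.
\end{equation}
Choose $t$ so that the right side is below $1/2$. Then $|f(x)|\leq ts$
for all $x$, so $f$ has finite range. For a value $y$, modify the
controller so that it compares its output with $y$ in finite control and
reports only whether they agree. The new system decides $f^{-1}(y)$ with
advantage $\gamma$, so this language is regular. A deterministic
controller can run the finitely many resulting automata in parallel and
print the value they select.
\end{proof}

\begin{remark}[Other sources of randomness]
The controller may sample from any fixed finite distributions in place
of fair coins. It suffices to lower $\kappa$ accordingly, which also
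changes $c$. Further noise on executed calls, such as corrupted
commands, corrupted replies or repeated execution, can be made part of
$\mathrm{Step}$. The theorem then applies as long as the resulting tool
is forgeable.
\end{remark}

\begin{remark}[The preloaded tape]\label{rem:preloaded}
In the convention of \citet{zubic2026}, the tape starts with the input
on it, and the controller reads deterministically without making calls.
A forgeable tape adds nothing there either, for a simpler reason. Choose
$t$ so that the bound in \eqref{eq:halting} is below $\gamma$. Then the
run halts with output $f(x)$ within $ts$ generation steps with
probability above $1/2$. So $f(x)$ is determined by the state after
reading and the first $ts+1$ input cells.
\end{remark}

\section{One unforgeable reply yields Turing completeness}\label{sec:dichotomy}

We can now classify all failure matrices.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
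Let $|D|,|R|\geq2$, and let $F$ be a failure matrix.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If all entries of $F$ are positive, then every total function
computed with positive advantage, with any tool, is computed by a
deterministic controller with no tool.
\item If some entry of $F$ is zero, there is a deterministic computable
tool with the following property. For every partial computable $f$, some
controller without coins almost surely halts with output $f(x)$ when
$f(x)$ is defined, and runs forever otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:collapse}. For (ii), let
$F(d,r)=0$, and choose $d'\neq d$ and $r'\neq r$. The tool is a tape
together with a finite-state protocol.

\emph{Rounds and signals.}
In a round, the controller may first \emph{signal} by calling $d'$ once
and ignoring the reply. It then calls $d$ until it observes $r$. The
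tool answers $r'$ to $d'$. If the tool wants to \emph{signal} in this
round, it answers $r$ to the first executed $d$. Otherwise it answers
$r'$ to the first executed $d$ and $r$ to the second. The tool ends its
round when it answers $r$. Since $F(d,r)=0$, both sides agree on where
each round ends. Each round ends almost surely.

The tool \emph{hears} a signal if it executes $d'$ during the round. The
controller hears a signal if its first call of $d$ in the round returns
$r$. Neither side ever hears a signal that was not sent. A signal that
was sent is heard with probability at least
$1-\max(\varepsilon_d,\varepsilon_{d'})>0$, whatever the past.

\emph{Tape commands.}
Let $D_0$ and $R_0$ be the commands and observations of the tape. Group
the rounds into frames. A frame has one round for each element of
$\bits\times D_0$, followed by one for each element of
$\bits\times R_0$. We run the alternating-bit protocol on frames.

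To perform its $t$-th tape command $c$, the controller signals in round
$(t\bmod2,c)$ of every frame, until it hears a signal in some round
$(t\bmod2,o)$. It takes $o$ as the observation and completes the frame.
The tool stores the parity $b$ of the number of tape commands it has
performed, and the latest tape observation $o$, if any. When it hears a
signal in a round $(b',c)$ with $b'\neq b$, it performs $c$ and updates
$b$ and $o$. Once $o$ is defined, it signals in round $(b,o)$ of every
frame.

By induction, while the controller works on command $t$, the tool has
performed exactly the first $t-1$ or the first $t$ commands. The
controller moves on only in the second case, and then with the correct
observation. It almost surely moves on after finitely many frames.

The controller thus has a reliable tape. It copies the input onto the
tape, rewinds, follows the transition table of a Turing machine for $f$,
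and prints the result.
\end{proof}

\section{A triple-logarithmic gap in recurrent memory}\label{sec:gap}

A larger controller can repeat its calls more often, and so remain
reliable on longer inputs. We now ask how fast its memory must grow. Fix
a failure matrix whose entries are all positive. Let $\mem_L(n)$ be the
least recurrent memory of a system that decides $L$ with advantage $1/6$
on all inputs of length at most $n$. Both the controller and the tool
may depend on $n$. For regular $L$, the function $\mem_L$ is bounded.

\begin{theorem}[Memory gap]\label{thm:gap}
Let all entries of $F$ be positive.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $L$ is not regular, then
$\mem_L(n)\geq\frac14\log\log\log n-O(1)$ for infinitely many $n$.
\item Let $|D|\geq7$ and $|R|\geq2$. The language $L_{cnt}$ of prefixes
of the infinite word $\#1\#10\#11\#100\#\cdots$ is not regular, and
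$\mem_{L_{cnt}}(n)\leq(3+o(1))\log\log\log n$.
\end{enumerate}
\end{theorem}

The automaton size in Theorem~\ref{thm:collapse} is too large to give
(i). Instead, we take a majority rule from one input length and use the
systems for larger lengths to show that it never breaks. Part (ii) is
proved in Appendix~\ref{app:counting}.

\begin{proof}\textbf{of (i).}
For each $n$, fix a system attaining $\mem_L(n)$. Let it have $s_n$
states, and let $W_n,H_n,\ell_n$ be its constants from
\eqref{eq:constants}. We show that $\ell_n>\sqrt n$ for infinitely many
$n$. For those $n$ we get $c\,s_n^4>\log\log n-1$, which proves (i).

Suppose instead that $\ell_n\leq\sqrt n$ for all $n\geq n_1$, where
$n_1\geq4$. Let $\Lambda$ be the rule that Lemma~\ref{lem:rule} gives for
the system at length $n_1$, and let $\ell=\ell_{n_1}$ be its width. Since
$L$ is not regular, Lemma~\ref{lem:regular} shows that $L$ violates
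$\Lambda$ at some $(x,w)$. Choose a violation with $n=|xw|$ minimal.
Then $n>n_1$.

Put $N=(\ell+1)H_n+1$. Since $\ell\leq\sqrt n$ and
$H_nW_n\leq\sqrt n/5$,
\[
NW_n\leq(\ell+2)H_nW_n\leq\frac{(\sqrt n+2)\sqrt n}{5}
\leq n-\sqrt n\leq|x|.
\]
So we can write $x=uv$, where $u$ consists of $N$ windows of the system
at length $n$. Apply Lemma~\ref{lem:deletion} to that system, with empty
prefix and the word $u$. The safe blocks do not depend on the suffix.
Consider the suffixes $vw$ and $vw'$ for $w'\in\Lambda(w)$. There are at
most $\ell+1$ of them, and each has at most $H_n$ windows in which a safe
deletion changes the answer. Some window is therefore exceptional for
none of them.

Delete a safe block of that window from $x$, obtaining $x'$. Then
$L(x'w)=L(xw)$, and $L(x'w')=L(xw')$ for all $w'\in\Lambda(w)$. Hence
$(x',w)$ is a shorter violation, a contradiction.
\end{proof}

\section{A tight bound for equality}\label{sec:eq}

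In the problem $\mathrm{EQ}_n$, the input is $u\#v$ with
$u,v\in\bits^n$, and the task is to decide whether $u=v$.
\citet{zubic2026} show that a deterministic controller needs $n$ bits
with no tool and $O(1)$ bits with a reliable tape. We determine the cost
under silent failures up to an additive constant.

\begin{theorem}[Equality under silent failures]\label{thm:eq}
The following hold for advantage $1/6$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every fixed failure matrix, a system with a forgeable tool that
solves $\mathrm{EQ}_n$ has at least $\log\log n-O(1)$ recurrent bits.
\item Let a single-tape Turing machine decide $L$ within
$T(n)\geq n$ steps on inputs of length at most $n$. Take as the tool a
tape whose cells hold a symbol of this machine and an optional label in
$\{0,1,2\}$. For every fixed failure matrix with all
$\varepsilon_d<1/2$, some controller with $\log\log T(n)+O(1)$ recurrent
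bits decides $L$ on inputs of length at most $n$.
\end{enumerate}
In particular, $\log\log n+O(1)$ bits suffice in (ii) for
$\mathrm{EQ}_n$ and for every polynomial-time language.
\end{theorem}

\begin{proof}
\emph{Proof of (i).}
Let $s=|S|$ and $p=\kappa^s\leq1/2$. Let
$\lambda=\operatorname{lcm}(1,\dots,s)$, which is $2^{O(s)}$ by
Chebyshev's bound. Put
\[
h=\lceil(16\lambda)^2/p\rceil,\qquad t=s(h+1),\qquad a_0=32st=2^{O(s)}.
\]
A \emph{configuration} is the controller state and tool memory at a
boundary. We add one absorbing configuration for runs that never reach
the boundary. We claim that for $a\geq a_0$, from any configuration, the
laws of the configurations after $0^a$ and after $0^{a-\lambda}$ have
total variation distance at most $1/8$.

Call a $\nextact$ state $q$ \emph{looping} if it lies on a cycle of
$\mathcal G$ that reads only zeros. A shortest such cycle has at most
$s$ edges. Let $c_q\in\{1,\dots,s\}$ be the number of zeros it reads. For
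other $\nextact$ states put $c_q=1$. The absorbing configuration counts
as looping, with $c=1$. A \emph{stride} from a configuration with state
$q$ reads $c_q$ zeros. Let $P$ be the transition kernel of a stride.

By (S2), a stride from a looping configuration returns to the same
configuration with probability at least $p$. There we can write
$P=p\,\mathrm{Id}+(1-p)P'$ for a kernel $P'$. Elsewhere put $P'=P$. A run
on zeros can now be generated in two stages. First draw a Markov chain
$Z_0,\dots,Z_t$ with kernel $P'$. Then, for each looping $Z_i$ with
$i<t$, insert $g_i$ idle strides at $Z_i$. The $g_i$ are independent,
with $\Pr(g_i=j)=(1-p)p^j$ for $j\geq0$. Put $g_i=0$ at the other
indices. The run arrives at $Z_t$ after
\[
\tau=\sum_{i<t}c_{Z_i}(1+g_i)
\]
letters, and continues from there as usual. We have $\Ex\tau\leq2st$, so
$\Pr(\tau>a)\leq1/16$.

By (S1), a non-looping state occurs at most once in the chain. So at
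least $h$ looping indices $i<t$ share one stride length $c$. Condition on
the chain and fix $h$ such indices. Add $1$ to a uniformly chosen one of
their variables $g_i$. The new law has density
$(hp)^{-1}\sum_i\one[g_i\geq1]$ with respect to the old one. This
density has mean $1$ and variance at most $1/(hp)$. Hence $\tau$ and
$\tau+c$ have conditional distance at most $1/\sqrt{hp}$. Since $c$
divides $\lambda$, the variables $\tau$ and $\tau+\lambda$ have
conditional distance at most $\lambda/\sqrt{hp}\leq1/16$.

We can thus couple two runs with the same chain so that their arrival
times satisfy $\tau=\tau'+\lambda\leq a$ with probability at least $7/8$.
On this event, the run on $0^a$ and the run on $0^{a-\lambda}$ reach
$Z_t$ with equally many zeros left, and can be continued identically.
This proves the claim.

Suppose that $n\geq2a_0+1$. Put $b=n-1-a_0$, and let
$u=0^{a_0}10^{b}$ and $u'=0^{a_0-\lambda}10^{b+\lambda}$. These are
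distinct words of length $n$. Two applications of the claim show that
the acceptance probabilities on $u\#u$ and $u'\#u$ differ by at most
$1/4$. Correctness requires a difference of at least $1/3$. So
$n\leq2a_0=2^{O(s)}$, and $\log s\geq\log\log n-O(1)$.

\emph{Proof of (ii).}
Let $\varepsilon=\max_d\varepsilon_d<1/2$, let $k$ be a parameter, and
put $\beta=k(\varepsilon/(1-\varepsilon))^k$. We use two subroutines.

To write, the controller issues the write command $k$ times. This goes
wrong with probability at most $\varepsilon^k\leq\beta$. To read, it
calls the read command until one observation has appeared $k$ times in a
row. It stops at the latest after $k$ consecutive executed calls, so the
expected number of calls is at most $k(1-\varepsilon)^{-k}$. A wrong
result requires $k$ consecutive failures. A union bound over the call at
which they begin bounds the error probability by $\beta$.

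Each visited cell is labelled with its position modulo $3$. The
endmarker counts as label $0$, and left moves from it are omitted. To
move, the controller issues the move command once and then uses the read
subroutine. It repeats this while it still sees the old label. If it
finds an unlabelled cell, it writes the label. As long as no subroutine
has erred, the head moves by exactly one cell, after at most two
attempts in expectation.

The controller labels the first cell, copies the input to the tape,
rewinds, and simulates the machine. The expected number of subroutine
calls up to the first error is $O(T(n))$. So the probability of an error
is $O(T(n)\beta)$, which is at most $1/3$ for some $k=O(\log T(n))$. The
controller needs one counter up to $k$ and a constant amount of other
information. It therefore has $O(k)$ states.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclusion}

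With reliable calls, an unbounded tape makes a finite-precision model
Turing complete. With independent silent failures, no tool takes it
beyond the regular languages unless some reply cannot be forged. There
are two ways to recover the lost power. The interface can provide an
unforgeable reply, which costs only a constant amount of memory. Or the
model can grow with the input, and the necessary growth is very slow.
The collapse is therefore an obstacle to one fixed model being reliable
at all lengths. It does not prevent a small model from being reliable on
very long inputs.

The lower bounds depend on the stated conventions. A call carries a
bounded amount of information, and a failed call leaves no trace in the
tool, not even the tick of a clock. The input is read once. If it can be
reread, coins alone already give nonregular languages
\citep{freivalds1981}. Theorems~\ref{thm:collapse} and~\ref{thm:gap}
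require correctness on every input, and make no claim about promise
problems or average-case accuracy. It remains open to characterize the
promise problems that forgeable tools can solve, and to find the best
constant, between $1/4$ and $3$, in Theorem~\ref{thm:gap}.

\appendix

\section{A nonregular language in triple-logarithmic memory}\label{app:counting}

We prove Theorem~\ref{thm:gap}(ii). Let $\omega=\#1\#10\#11\#\cdots$ list
the positive integers in binary. If the prefixes of an infinite word
form a regular language, that word is ultimately periodic. The gaps
between consecutive symbols $\#$ in $\omega$ are unbounded, so $L_{cnt}$
is not regular.

\paragraph{Intuition.}
With so little memory, the controller cannot prevent some letters from
being lost on the way to the tool. The tool must tell these losses from
letters that were missing in the input. To help it, the controller marks
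every $p$-th letter for a random small prime $p$. A short defect in the
input can then pass for a transmission loss only if its length is a
multiple of $p$.

\paragraph{Parameters.}
Let $n$ be large, and put
\[
K=\lceil\log n\rceil,\qquad h=2K+4,\qquad \Delta=2Kh,\qquad
\theta=\frac1{100\Delta}.
\]
The numerals that meet $\omega[1..n]$ have at most $K+1$ digits. So each
factor of $\omega[1..n]$ of length $h$ contains a whole numeral with a
$\#$ on both sides. Consequently,
\begin{equation}\label{eq:unique}
\text{each length-$h$ factor of $\omega[1..n]$ occurs at only one
position of $\omega$.}
\end{equation}
Let $J$ be a power of two with $32\log K\leq J<64\log K$, and let
$\mathcal P$ be the set of the first $J$ primes. They are $O(J\log J)$,
and so at most $h$ for large $n$. Let
$\varepsilon=\max_d\varepsilon_d<1$, and choose $q=O(\log K)$ with
$2\varepsilon^q\leq\theta$.

\paragraph{The controller.}
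The controller draws $p\in\mathcal P$ uniformly. Let $\sigma_p(x)$ be
the word $x$ with the positions divisible by $p$ marked. Six commands
stand for the marked and unmarked letters $0,1,\#$, and a seventh is
$\sepcmd$. For each letter of $\sigma_p(x)$, the controller calls
$\sepcmd$ $q$ times and then calls that letter $q$ times. It stores $p$,
the position modulo $p$, the current letter and a repetition counter.
This takes $O((\log K)^3\log\log K)$ states, that is,
at most $(3+o(1))\log\log\log n$ bits.

\paragraph{The tool.}
From the sequence of executed commands, the tool forms a word $\rho$ by
shortening each maximal run of equal commands to one and then erasing
every $\sepcmd$. Call an input position \emph{damaged} if all its
separator calls fail or all its letter calls fail. Given $p$, positions
are damaged independently, each with probability at most $\theta$. The
word $\rho$ is $\sigma_p(x)$ with some damaged positions deleted.

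The verdict of the tool is positive if $\rho$ passes three tests.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Ignoring marks, the first $\Delta$ letters of $\rho$ (all of them,
if there are fewer) form a prefix of $\omega$.
\item Ignoring marks, the last $2\Delta$ letters of $\rho$ (all of them,
if there are fewer) form a factor of $\omega[1..n]$.
\item If $|\rho|\geq2\Delta+1$, then $\rho$ has a mark, the first at some
position $p'$, and every factor of $\rho$ of length $2\Delta+1$ arises
from a factor of $\sigma_{p'}(\omega[1..n])$ by at most $K$ deletions.
\end{enumerate}
The tool answers each executed call with its current verdict, using two
observations $r_0$ and $r_1$. After the endmarker, the controller calls
$\sepcmd$ a constant number of times, which does not change $\rho$. The
probability of observing $r_1$ differs by at least $1-\varepsilon$
between the two verdicts. A threshold test therefore recovers the
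verdict with error at most $1/10$. It remains to show that, for
$|x|\leq n$, the verdict is wrong with probability at most $1/5$.

\paragraph{Prefixes are accepted.}
Let $x$ be a prefix of $\omega$. With probability at least
$1-3\Delta\theta=0.97$, none of the first $\Delta$ or last $2\Delta$
positions is damaged. Then (a) and (b) hold, and $p'=p$ in (c). If (c)
still fails, some factor of $\rho$ of length $2\Delta+1$ spans more than
$K$ deleted positions. Some interval of at most $2\Delta+K+1\leq3\Delta$
input positions then contains $K+1$ damaged ones. This has probability
at most $n(3\Delta\theta)^{K+1}\leq0.03$. The total error is at most
$0.06$.

\paragraph{Other words are rejected.}
Let $i$ be the first position with $x_i\neq\omega_i$. With probability at
least $1-(5\Delta+1)\theta\geq0.94$, there is no damage in the first
$\Delta$ positions, in the last $2\Delta$ positions, or within distance
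$\Delta$ of $i$. Assume this.

If $i\leq\Delta$, test (a) fails. If $i>\Delta$ and $i>|x|-\Delta$, the
word checked in (b) contains $x[i-h..i]$. By \eqref{eq:unique}, the first
$h$ letters of this factor are followed in $\omega$ only by $\omega_i$,
so (b) fails.

Otherwise $\Delta<i\leq|x|-\Delta$. Then $p'=p$, and
$\sigma_p(x)[i-\Delta..i+\Delta]$ is a factor of $\rho$. Call
$p\in\mathcal P$ \emph{bad} if this word arises from a factor of
$\sigma_p(\omega[1..n])$ by at most $K$ deletions. Test (c) fails unless
$p$ is bad, so we count the bad primes.

For each bad $p$, fix such an embedding and write it as
$t\mapsto t+o_p(t)$ for $i-\Delta\leq t\leq i+\Delta$. It preserves
letters and marks. The offset $o_p$ is nondecreasing and grows by at most
$K$ in total. Cut each of the intervals $[i-\Delta,i-1]$ and
$[i+1,i+\Delta]$ into $2K$ tiles of length $h$. Call a tile \emph{flat}
for $p$ if $o_p$ is constant on it. All but at most $K$ tiles are flat.

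To the left of $i$, the word $x$ agrees with $\omega$. By
\eqref{eq:unique}, the offset on a flat left tile is therefore $0$. Since
$x_i\neq\omega_i$, we have $o_p(i)\neq0$. Hence $1\leq o_p\leq K$ on all
right tiles. A flat right tile contains a multiple of $p$, because
$h\geq p$. That position is marked, and so is its image. The offset on
the tile is thus divisible by $p$.

For each bad prime, at least half of the right tiles are flat. So some
right tile is flat for at least half of the bad primes. By
\eqref{eq:unique}, the letters of $x$ on this tile determine its offset,
which is therefore the same for all these primes. An integer between $1$
and $K$ has at most $\log K$ prime divisors. It follows that there are at
most $2\log K\leq J/16$ bad primes. The verdict is wrong with probability
at most $0.06+1/16<1/5$, which completes the proof of
Theorem~\ref{thm:gap}(ii).

\end{document}
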